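\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\NP}{$\mathcal{NP}$}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof that Pricing is \NP-hard for Graph Partitioning\\ in Connected Components with Minimum Size Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the pricing problem that arises when a graph is partitioned by column generation into a given number of connected components, each with a minimum number of nodes. Cordero, Miniguano-Trujillo, Recalde, Torres, and Vaca derived its \NP-hardness from the Steiner Tree Problem. Here the theorem is proved in a few lines directly from 3-SAT, by means of the classical conflict graph of a formula, with no auxiliary nodes, node weights, or big-$M$ penalty. The instances are complete graphs with edge costs 1 and 2, to be divided into three equal parts. Two short variations show that hardness persists when the number of components and the minimum size are any fixed integers greater than one and, with these two numbers part of the input, when the prices form an optimal dual solution of a restricted master problem.
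\end{abstract}

\section{Introduction}

Consider an undirected graph on $n$ nodes with nonnegative edge costs, together with integers $k,\alpha\geq 2$. The partitioning problem of Cordero et al.\ \cite{Cordero} asks for a division of the nodes into $k$ connected parts of size at least $\alpha$ that minimizes the cost of the edges inside the parts. When this problem is solved by column generation, every iteration calls for a connected set of admissible size and least reduced cost. Theorem~1 of \cite{Cordero} states that this \emph{pricing problem} is \NP-hard. That result motivates the heuristic and spectral methods of that paper, and the purpose of this note is to give it a simpler proof.

Earlier hardness arguments for problems of this kind follow two routes. The first draws the difficulty from connectivity. Hochbaum and Pathria \cite{Hochbaum} proved hardness for selecting a connected subgraph with a prescribed number of nodes and optimal node weight. Cordero et al.\ \cite{Cordero} start from a Steiner tree instance and subdivide every edge. They move the edge weights to the new nodes and give each terminal a large negative weight. Their proof maps Steiner trees to pricing solutions. A full verification must also choose size bounds that keep an optimal tree admissible, show that an optimal pricing solution contains all terminals, and convert that solution back into a tree. The hardness of the Steiner Tree Problem is itself obtained by Karp \cite{Karp} from 3-SAT in three reductions, through Chromatic Number and Exact Cover.

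The second route draws the difficulty from interactions between pairs of selected elements. Park et al.\ \cite{Park} and Borges et al.\ \cite{Borges} reduced Independent Set to pricing problems in regression and in bin packing, respectively. Closest to this note, Benati et al.\ \cite[Section~3]{Benati} observed that their pricing problem for connected clustering becomes a weighted clique problem on complete graphs, and cited the hardness of the latter. Their model has costs of either sign and no size bounds. Hence their observation does not by itself give the theorem of \cite{Cordero}, where costs are nonnegative and sizes must lie between $\alpha$ and $n-(k-1)\alpha$.

The proof below takes the second route and needs no intermediate graph problem. Its ingredients are known. The use of a complete graph is the idea just credited to \cite{Benati}. The conflict relation on occurrences of literals comes from the reduction of Satisfiability to Clique \cite{Cook,Karp}. Encoding a graph by costs 1 and 2 is standard, for instance for the Traveling Salesman Problem \cite{Garey}. What is added is the observation that a 3-SAT formula fits the size bounds exactly: $m$ clauses supply $3m$ nodes, and for $k=3$ and $\alpha=m$ both bounds equal $m$. The reduced cost of a column is then its number of conflicts minus one, which gives both directions of the reduction. The only external hardness result used is that of 3-SAT.

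Section~\ref{sec:form} defines the pricing problem and contains the whole proof. Section~\ref{sec:restricted} adapts the argument to two restricted families of instances, and Section~\ref{sec:concl} closes with a comparison of the two reductions.

\section{Notation and Formulations}\label{sec:form}

The input graph is $G=(V,E)$, with $n=|V|$ and a cost $d_e\geq 0$ on each edge. All numerical data are rational. For $S\subseteq V$, write $E(S)$ for the set of edges inside $S$, and put $c(S)=\sum_{e\in E(S)}d_e$. Given integers $k,\alpha\geq2$, no part of a feasible partition has more than
\[
\beta=n-(k-1)\alpha
\]
nodes. A \emph{column} is a set $S\subseteq V$ such that $(S,E(S))$ is connected and $\alpha\leq|S|\leq\beta$. The family of all columns is denoted by $\F$.

\subsection{Column Generation}

The following formulation is that of \cite[Section~2.2]{Cordero}. For a subfamily $R\subseteq\F$, the restricted master problem is
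\[
\min\Big\{\sum_{S\in R}c(S)\,x_S \;:\; \sum_{S\in R:\, i\in S}x_S=1\ \ \forall i\in V,\quad \sum_{S\in R}x_S=k,\quad x\geq0\Big\}.
\]
With prices $\pi_i$ for the node equations and $\gamma$ for the last equation, a column has reduced cost
\[
r(S)=c(S)-\sum_{i\in S}\pi_i-\gamma .
\]
The dual program maximizes $\sum_{i\in V}\pi_i+k\gamma$ subject to $r(S)\geq0$ for all $S\in R$.

The \emph{pricing problem} takes $(G,d,k,\alpha,\pi,\gamma)$ as input and asks for a column $S\in\F$ minimizing $r(S)$. A column is called \emph{negative} if $r(S)<0$. Solving the pricing problem decides, in particular, whether a negative column exists.

\subsection{Complexity of the Pricing Problem}

In 3-SAT, a conjunction of $m$ clauses is given, each a disjunction of three literals, and the question is whether some truth assignment satisfies it. This problem is \NP-complete \cite{Cook,Garey}. Clauses may be repeated, so it can be assumed that $m\geq2$.

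\begin{theorem}\label{th:main}
The pricing problem is \NP-hard. Indeed, it is \NP-hard to decide whether a negative column exists, even if $G$ is complete, every edge cost is $1$ or $2$, $k=3$, and $\pi=0$.
\end{theorem}

\begin{proof}
Given a 3-SAT formula with $m$ clauses, let $G$ be the complete graph on its $3m$ occurrences of literals. Call an edge a \emph{conflict} if its ends lie in the same clause or are negations of each other, and let $q(S)$ be the number of conflicts inside $S$. Give cost $2$ to the conflicts and cost $1$ to all other edges, and set
\[
k=3,\qquad \alpha=m,\qquad \pi=0,\qquad \gamma=\binom m2+1 .
\]
This takes polynomial time. Since $G$ is complete and $\beta=3m-2m=m$, the columns are exactly the sets of $m$ nodes, and each of them satisfies
\begin{equation}\label{eq:count}
r(S)=\binom m2+q(S)-\gamma=q(S)-1 .
\end{equation}
Thus a negative column is precisely a set of $m$ nodes without conflicts, that is, a choice of one literal from each clause with no two complementary. A satisfying assignment yields such a choice: take a true literal from each clause. Conversely, the literals of such a choice can all be made true at once, which satisfies the formula.
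\end{proof}

The costs in this proof are strictly positive and obey the triangle inequality. All numbers are integers between $0$ and $n^2$, so the problem is \NP-hard in the strong sense. The underlying partitioning instance is always feasible, because any division of the nodes into three equal parts is allowed.

\section{Restricted Instances}\label{sec:restricted}

Theorem~\ref{th:main} already contains the full statement of \cite[Theorem~1]{Cordero}. This section answers two further questions with the same conflicts.

First, the minimum size in Theorem~\ref{th:main} grows with the graph, whereas many experiments in \cite{Cordero} use $\alpha=2$. A small $\alpha$ can be handled by rewarding nodes and penalizing conflicts, as in the usual quadratic formulation of Independent Set (see \cite{Boros}).

\begin{theorem}\label{th:fixed}
For every fixed pair of integers $k,\alpha\geq2$, it is \NP-hard to decide whether a negative column exists, even on complete graphs with positive integer costs.
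\end{theorem}

\begin{proof}
Repeat clauses until $m\geq k\alpha$, and take the graph and the conflicts of Theorem~\ref{th:main}. Then $\alpha\leq m\leq\beta$. With $M=n^2$, give cost $M+1$ to the conflicts and cost $1$ to the other edges. Set $\pi_i=M$ for all $i$, and $\gamma=-M(m-1)$. Then
\[
r(S)=\binom{|S|}{2}+M\big(q(S)-|S|+m-1\big).
\]
As $0\leq\binom{|S|}2<M$, a column is negative if and only if $|S|-q(S)\geq m$. A set of $m$ nodes without conflicts is such a column. Conversely, deleting one end of each conflict from such a column leaves at least $m$ nodes without conflicts. By the proof of Theorem~\ref{th:main}, a negative column therefore exists exactly when the formula is satisfiable.
\end{proof}

Second, the definition of the pricing problem allows arbitrary prices, whereas a column generation algorithm only meets prices that are optimal for a restricted dual. This requirement does not remove the difficulty.

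\begin{theorem}\label{th:dual}
With $k$ and $\alpha$ part of the input, it is \NP-hard to decide whether a negative column exists, even if a feasible partition $R\subseteq\F$ is supplied and $(\pi,\gamma)$ is an optimal dual solution of the master problem restricted to $R$.
\end{theorem}

\begin{proof}
Start from the instance of Theorem~\ref{th:main}. Extend each of its $3m$ nodes to a \emph{block} by adding $m-1$ new nodes, and take the complete graph on all $3m^2$ nodes. Keep the old conflicts. In addition, declare as conflicts one edge inside each block, and every edge joining a new node to a node of another block. Define the costs, $\alpha$, $\pi$, and $\gamma$ as in Theorem~\ref{th:main}, set $k=3m$, and let $R$ be the family of blocks. Again $\beta=m$, so \eqref{eq:count} holds for every column.

Every block contains exactly one conflict and hence has reduced cost zero. Thus $(\pi,\gamma)$ is dual feasible. Its value $k\gamma$ equals the cost of the partition $R$, so it is optimal by weak duality.

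A column containing a new node either equals the block of that node or meets another block. In both cases it contains a conflict. The negative columns are therefore the same as in Theorem~\ref{th:main}.
\end{proof}

The dual optimum in this construction is not unique, and no claim is made about the optimum that a particular linear programming solver would return.

\section{Conclusions}\label{sec:concl}

The \NP-hardness of the pricing problem of \cite{Cordero} follows from 3-SAT through the single identity $r(S)=q(S)-1$. Compared with the Steiner tree reduction, the proof of Theorem~\ref{th:main} does without edge subdivision, weights that force terminals, the recovery of a tree from a connected set, and the hardness of the Steiner Tree Problem itself. It also accounts explicitly for both size bounds.

The two reductions locate the difficulty in different places. The Steiner construction has zero edge costs and relies on connectivity. The present one shows that pricing is hard even when connectivity is automatic. Since all its instances are complete graphs, it gives no information about sparse graph classes.

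\end{document}
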